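# Nested Kernel Subsumption: Quasi-Polynomial Kernels for Clausal Hypotheses of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Set Subsumption is a sound but incomplete extension of Bottom Generalisation. Later subsumption methods achieve completeness by choosing, from a larger family, one ground theory to generalise. This paper studies how large such a family must be, and shows how to replace it with a smaller structure. A hypothesis has *degree* at most $k$ if $k$ ground instances of its clauses, drawn from a given set of $n$ ground literals, suffice to explain the seed example. In full clausal logic, every sound family that is complete for degree 2 needs $2^{\Omega(\sqrt n)}$ clauses in the worst case. A semantics called *Nested Kernel Subsumption* is introduced, in which hypotheses subsume an and-or tree of ground clauses. For any clausal background theory, one sound tree with at most $n^{2k^2\log n}$ leaves is complete for degree $k$, and it is constructed deterministically from the answers to at most $n^k$ consistency tests. For every fixed $k\ge2$, the worst-case size $n^{\Theta(\log n)}$ is shown to be optimal.

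## 1 Introduction

A central task in Inductive Logic Programming (ILP) is to find a hypothesis $H$ that, together with background knowledge $B$, entails an example $e$. Bottom Generalisation [Mug95] reduces part of this task to a syntactic search. One ground clause is built from $B$ and $e$, and any clause that subsumes it explains $e$. Ray, Broda and Russo [RBR03] replaced this clause by a ground Horn theory, called a Kernel Set, and proved that the resulting method is sound and strictly more general. They also observed that it is incomplete, and suggested interleaving its phases of reasoning to derive more hypotheses.

Completeness under subsumption has since been obtained for definite programs [KBR09, Kim12, Tot14] and for full clausal theories [YF00, YII12]. These methods give up a useful feature of Bottom Generalisation: there is no longer one small object that bounds the search. Instead, a ground theory must first be chosen from a family of candidates.

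This paper recovers a single bounding object, and determines how small it can be. Fix a set of $n$ ground literals, and consider the hypotheses that explain $e$ by means of at most $k$ ground clause instances over these literals. The clauses may have any length and need not be Horn. The case $k=1$ is Bottom Generalisation, and every hypothesis that explains $e$ is included for some $k$ and some finite set of literals. Three main results are proved.

1. Already for $k=2$, a sound and complete family of ground theories may need $2^{\Omega(\sqrt n)}$ clauses. This applies to the complete methods of [YF00, YII12], however their candidates are pruned (Proposition 1).
2. For all $B$ and $e$, a single and-or tree of at most $n^{2k^2\log n}$ ground clauses is sound and complete for these hypotheses. Given the answers to at most $n^k$ consistency tests, it is built without any guessing (Proposition 4).
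3. For each fixed $k\ge2$, some tasks require trees of size $n^{\Omega(\log n)}$ (Proposition 5).

The dependence on $k$ is also settled, for $2\le k\le n^{1-\varepsilon}$, when every inconsistency among the literals is due to at most two of them. The gap between the first two results needs a non-Horn clause in $B$ or in $H$. When both are Horn, the optimal size is shown to be $\Theta(n^{k-1})$ for fixed $k$.

Section 2 fixes notation and recalls the earlier methods. Section 3 proves the lower bound for families. Section 4 presents the new semantics and its proof procedure, with two examples. Section 5 deals with optimality. Sections 6 and 7 discuss related work and open questions.

## 2 Background

This section recalls Bottom Generalisation and Kernel Sets, and sets up the measure by which methods will be compared.

A clause is a finite set of literals, read as their universally closed disjunction, and a theory is a set of clauses. A clause $C$ *subsumes* $D$ if $C\theta\subseteq D$ for some substitution $\theta$. A theory $H$ subsumes a theory $K$, written $H\sqsupseteq K$, if each clause of $K$ is subsumed by a clause of $H$. Herbrand interpretations are identified with their sets of true atoms. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

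Throughout, $B$ is a theory and $e$ is a clause with $B\not\models e$. The unit clauses of the Skolemised negation of $e$ form the set $\overline e$, and $T$ denotes the satisfiable theory $B\cup\overline e$. A *hypothesis* is a finite theory without Skolem constants. It *covers* $e$ if $B\wedge H\models e$, or equivalently if $T\cup H$ is unsatisfiable. As in [RBR03], consistency with negative examples is left to the subsequent search among covering hypotheses.

### 2.1 Bottom Generalisation and Kernel Sets

The BottomSet $Bot(B,e)$ consists of the ground literals $L$ such that $T\models\neg L$. Bottom Generalisation derives the clauses that have an instance contained in this set.

For Horn $B$ and $e$, a *Kernel Set* [RBR03] is a finite set of ground definite clauses meeting two conditions. Its body atoms follow from $B$ and the Skolemised body of $e$. Its head atoms, when added to these premises, entail the Skolemised head of $e$ (or falsity, if $e$ has no head). Kernel Set Subsumption derives the Horn hypotheses that subsume some Kernel Set. Both methods have the form described in Definition 1.

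**Definition 1 (Flat Family).** A *bottom theory* is a finite ground theory $K$ such that $T\cup K$ is unsatisfiable. A *flat family* is a set $\mathcal F$ of bottom theories, and its *size* is $\sum_{K\in\mathcal F}|K|$. It *derives* $H$ if $H\sqsupseteq K$ for some $K\in\mathcal F$.

Generalised Kernel Sets [RBR04], Connected Theories [KBR09], Residue Hypotheses [YF00] and the complements of bridge theories used in [YII12] are all bottom theories. So the subsumption methods based on them are also given by flat families.

### 2.2 Windows and Degree

Practical systems use language bias and depth bounds to keep the number of ground literals finite. Definition 2 makes this restriction explicit, and classifies hypotheses by the number of ground instances they need.

**Definition 2 (Window, Degree).** A *window* is a finite set $W$ of ground literals, with $n=|W|\ge2$. Let $k\ge1$. A hypothesis $H$ has *degree at most $k$ in $W$* if there are ground instances $C_1,\dots,C_k\subseteq W$ of clauses of $H$, not necessarily distinct, such that $T\cup\{C_1,\dots,C_k\}$ is unsatisfiable. A flat family is *$k$-complete in $W$* if it derives every such hypothesis.

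A clause $h$ is derivable by Bottom Generalisation exactly when $\{h\}$ has degree at most 1 in some window. If $H$ subsumes a Kernel Set, or any other bottom theory, that has $k$ clauses over $W$, then the subsuming instances show that $H$ has degree at most $k$ in $W$. By Herbrand's theorem, every hypothesis that covers $e$ has finite degree in some window.

## 3 Size of Flat Families

This section shows that flat families can be very large as soon as the degree exceeds 1. For $m\ge2$, take propositions $e$, $a_{ij}$ and $b_{ij}$, where $i,j\in[m]$, and define

$$B_m=\{\,e\leftarrow a_{ij},b_{i'j'}\;\mid\; i\ne i'\text{ or }j=j'\,\}.$$

Let $W_m$ consist of the $n=2m^2$ atoms other than $e$.

**Proposition 1 (Lower Bound for Flat Families).** Every flat family for $B_m$ and $e$ that is 2-complete in $W_m$ has size at least $2^{m/2}=2^{\sqrt{n/8}}$.

*Proof.* For each function $x:[m]\to[m]$, let $H_x$ consist of the two clauses

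$$a_{1,x(1)}\vee\dots\vee a_{m,x(m)}\qquad\text{and}\qquad b_{1,x(1)}\vee\dots\vee b_{m,x(m)}.$$

Any atom of the first clause and any atom of the second form the body of a rule of $B_m$. Hence $H_x$ has degree at most 2 in $W_m$. For $i\in[m]$ and $Z\subseteq[m]$, the interpretation

$$M_{i,Z}=\{a_{ij}\mid j\in Z\}\cup\{b_{ij}\mid j\notin Z\}$$

satisfies no rule body and falsifies $e$, so it is a model of $T$.

Let the family have finite size $s$, and fix a member $K$. Put $X=\{x\mid H_x\sqsupseteq K\}$ and $J_i=\{x(i)\mid x\in X\}$. Fix $i$. Since $T\cup K$ is unsatisfiable, for each $Z\subseteq J_i$ there is a clause $D_Z\in K$ that is false in $M_{i,Z}$.

These clauses are distinct. For suppose that $D_Z=D_{Z'}$ and $j\in Z\setminus Z'$. Choose $x\in X$ with $x(i)=j$. One clause of $H_x$ is contained in $D_Z$, so $D_Z$ contains $a_{ij}$ or $b_{ij}$. But the first atom is true in $M_{i,Z}$ and the second is true in $M_{i,Z'}$, which is a contradiction.

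It follows that $|J_i|\le\log s$ for all $i$, and so $|X|\le(\log s)^m$. Bottom theories are non-empty, so the family has at most $s$ members. Since it derives every $H_x$,

$$m^m\le s(\log s)^m.$$

If $s<2^{m/2}$, the right side is less than $2^{m/2}(m/2)^m<m^m$. Therefore $s\ge2^{m/2}$. ∎

Here the background is definite and the hypotheses are disjunctive, but these roles can be exchanged. Replace each rule of $B_m$ by the fact $a_{ij}\vee b_{i'j'}$, and replace $H_x$ by the definite clauses

$$e\leftarrow a_{1,x(1)},\dots,a_{m,x(m)}\qquad\text{and}\qquad e\leftarrow b_{1,x(1)},\dots,b_{m,x(m)}.$$

Let the window contain $e$ and all literals $\neg a_{ij}$ and $\neg b_{ij}$. The same proof gives the bound $2^{m/2}$, once the truth values of the $a$ and $b$ atoms in $M_{i,Z}$ are reversed.

## 4 Nested Kernel Subsumption

A flat family makes every choice before the ground theory is written down. In Proposition 1, this forces it to list combinations of the $m$ independent choices $x(1),\dots,x(m)$. This section presents a semantics that keeps such choices apart, and a proof procedure that exploits this freedom for every background theory.

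### 4.1 Semantics

A flat family is in effect a disjunction of conjunctions of ground clauses. Definitions 3 and 4 allow the two connectives to alternate freely.

**Definition 3 (Nested Kernel).** A *clause tree* is either a ground clause, called a *leaf*, or a finite non-empty conjunction or disjunction of clause trees. Its *size* is its number of leaves, counted with repetition. A *Nested Kernel* of $B$ and $e$ is a clause tree that is false in every model of $T$.

**Definition 4 (Nested Kernel Subsumption).** A theory $H$ subsumes a leaf if some clause of $H$ subsumes it. It subsumes a conjunction if it subsumes every conjunct, and a disjunction if it subsumes some disjunct. This relation is written $H\sqsupseteq\Phi$. A Nested Kernel $\Phi$ *derives* the hypotheses that subsume it, and is *$k$-complete in $W$* if it derives every hypothesis of degree at most $k$ in $W$.

Derivability is thus decided by ordinary subsumption tests between clauses, with no further reference to $B$. Proposition 2 shows that these tests guarantee coverage.

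**Proposition 2 (Soundness of Nested Kernel Subsumption).** If a hypothesis $H$ subsumes a Nested Kernel $\Phi$ of $B$ and $e$, then $B\wedge H\models e$.

*Proof.* A clause entails every clause that it subsumes. By induction on the tree, $H\sqsupseteq\Phi$ therefore implies $H\models\Phi$. As $\Phi$ is false in every model of $T$, the theory $T\cup H$ is unsatisfiable. ∎

A *selection* of $\Phi$ is the set of leaves reached by following one branch at each disjunction and all branches at each conjunction. The selections of a Nested Kernel form a flat family that derives the same hypotheses. This family may be much larger than the tree, because the numbers of choices in different conjuncts are multiplied.

### 4.2 Proof Procedure

This subsection constructs a small $k$-complete Nested Kernel. The only information needed about $B$ and $e$ is given by Definition 5.

**Definition 5 (Conflict).** A set or tuple of ground literals is a *conflict* if no model of $T$ makes all of its members true.

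The conflicts of length 1 are the members of $Bot(B,e)$. Longer conflicts include the abductive explanations that supply the heads of Kernel Sets.

A *box* is a tuple $S=(S_1,\dots,S_k)$ of subsets of $W$, called its *sides*. Write $\Pi S=S_1\times\dots\times S_k$ and $\operatorname{vol}S=|\Pi S|$. Write $X\le S$ if $X_i\subseteq S_i$ for all $i$. A set of tuples can contain exponentially many boxes. Definition 6 and Proposition 3 show that, for fixed $k$, polynomially many boxes of limited volume enclose them all.

**Definition 6 (Containers).** Let $S$ be a box and $Z\subseteq\Pi S$. Let $z(v_1,\dots,v_i)$ be the number of tuples of $Z$ that begin with $v_1,\dots,v_i$. The set $Cont(S,Z)$ consists of the following boxes:

- for each $i\in[k]$, the box obtained from $S$ by emptying its $i$th side;
- for each $u\in S_1\times\dots\times S_{k-1}$, the box $S^u$ with sides

$$S^u_i=\{v\in S_i\mid z(u_1,\dots,u_{i-1},v)\ge z(u_1,\dots,u_i)\}\quad\text{for }i<k,$$

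$$S^u_k=\{v\in S_k\mid(u_1,\dots,u_{k-1},v)\in Z\}.$$

**Proposition 3 (Properties of Containers).** The set $Cont(S,Z)$ has at most $n^k$ members, each of volume at most $|Z|$. If $X\le S$ and $\Pi X\subseteq Z$, then $X\le S'$ for some $S'\in Cont(S,Z)$.

*Proof.* There are at most $k+n^{k-1}\le2n^{k-1}\le n^k$ containers. Those of the first kind have volume 0. For $S^u$, put $z_0=|Z|$ and $z_i=z(u_1,\dots,u_i)$. For $i<k$, the numbers $z(u_1,\dots,u_{i-1},v)$ sum over $v\in S_i$ to $z_{i-1}$, so $|S^u_i|\,z_i\le z_{i-1}$. Also $|S^u_k|=z_{k-1}$. Applying these inequalities for $i=k-1,\dots,1$ gives $\operatorname{vol}S^u\le z_0$.

Now let $X\le S$ and $\Pi X\subseteq Z$. If $X$ has an empty side, a container of the first kind encloses it. Otherwise choose $u_1,\dots,u_{k-1}$ in turn, taking $u_i$ to be an element $v\in X_i$ that minimises $z(u_1,\dots,u_{i-1},v)$. Minimality gives $X_i\subseteq S^u_i$ for $i<k$, and $\Pi X\subseteq Z$ gives $X_k\subseteq S^u_k$. ∎

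The procedure NEST, shown in Figure 1, maintains two boxes. The sides $D_1,\dots,D_k$ are clauses under construction, and $S_i$ holds the literals that may still be added to $D_i$.

```
Begin NEST(S, D)
  Leaf        if some side of S is empty
                  return D_i, for the least i such that S_i is empty
              let R = the set of conflicts in S_1 x ... x S_k
  Abduction   if |R| <= vol(S)/2
                  return the disjunction of NEST(S', D)
                         over all S' in Cont(S, R)
  Deduction   else
                  let Z = (S_1 x ... x S_k) \ R
                  return the conjunction of NEST(S', D')
                         over all S' in Cont(S, Z),
                         where D'_i = D_i ∪ (S_i \ S'_i) for each i
End NEST
```

**Fig. 1.** The NEST Proof Procedure

When conflicts are scarce, NEST branches on where the explanation lies. When they are plentiful, it divides the models of $T$ into cases, and adds to each $D_i$ literals that are false in the case at hand. Either step at least halves the volume. Let $\Phi_k$ be the tree returned for $S=(W,\dots,W)$ and $D=(\emptyset,\dots,\emptyset)$. Proposition 4 is the main result of this paper.

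**Proposition 4 (Soundness, Completeness and Size of NEST).** Let $B$ be any clausal theory and $e$ any clause with $B\not\models e$. Let $W$ be a window of $n$ literals, and let $k\ge1$. Then:

1. $\Phi_k$ is a Nested Kernel, so every hypothesis that subsumes it covers $e$.
2. Every hypothesis of degree at most $k$ in $W$ subsumes $\Phi_k$.
3. $\Phi_k$ has at most $n^{2k^2\log n}$ leaves, each a subset of $W$. Given the set of conflicts in $W^k$, it is computed deterministically in time $n^{O(k^2\log n)}$.

*Proof.* First consider part 3. In both branching steps, the set passed to $Cont$ has at most $\frac12\operatorname{vol}S$ elements. By Proposition 3, a call at depth $d$ therefore has volume at most $n^k/2^d$. A branching call has volume at least 1, so the tree has depth at most $k\log n+1\le2k\log n$. Each node has at most $n^k$ children, which gives the size bound. The work at each node is polynomial in $n^k$, which gives the time bound.

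Parts 1 and 2 follow from two claims, each proved by induction on $\operatorname{vol}S$.

**(a)** *If $M$ is a model of $T$ that falsifies all of $D_1,\dots,D_k$, then $M$ falsifies* NEST$(S,D)$.

For a leaf this is immediate. At a disjunction $D$ is unchanged, so every disjunct is false by induction. At a conjunction, let $X_i$ be the set of literals of $S_i$ that are true in $M$. No tuple of $\Pi X$ is a conflict, so $\Pi X\subseteq Z$. By Proposition 3, $X\le S'$ for some $S'\in Cont(S,Z)$. Every literal of $S_i\setminus S'_i$ is then false in $M$, and hence so is every clause $D'_i$. By induction, the conjunct belonging to $S'$ is false.

**(b)** *Let $C_1,\dots,C_k$ be ground clauses such that every tuple of $C_1\times\dots\times C_k$ is a conflict. If $C_i\subseteq S_i\cup D_i$ for all $i$, then $\{C_1,\dots,C_k\}$ subsumes* NEST$(S,D)$.

At a leaf $D_i$ the side $S_i$ is empty, so $C_i\subseteq D_i$. At a conjunction $S'_i\cup D'_i=S_i\cup D_i$, so every conjunct is subsumed by induction. At a disjunction, let $X_i=C_i\cap S_i$. Then $\Pi X\subseteq R$, so $X\le S'$ for some $S'\in Cont(S,R)$. Hence $C_i\subseteq S'_i\cup D_i$ for all $i$, and the disjunct belonging to $S'$ is subsumed by induction.

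The empty clause is false in every interpretation, so (a) and Proposition 2 give part 1. For part 2, let $C_1,\dots,C_k$ be instances of clauses of $H$ as in Definition 2. A model of $T$ satisfying one literal from each $C_i$ would satisfy $T\cup\{C_1,\dots,C_k\}$. Thus every tuple of $C_1\times\dots\times C_k$ is a conflict, and (b) gives $\{C_1,\dots,C_k\}\sqsupseteq\Phi_k$. Any leaf that contains some $C_i$ is subsumed by a clause of $H$, so $H\sqsupseteq\Phi_k$. ∎

In particular, the one tree $\Phi_k$ derives everything that is derived by any Kernel Set, Connected Theory or other bottom theory with at most $k$ clauses over $W$. As $k$ and $W$ vary, the trees derive exactly the hypotheses that cover $e$.

Each conflict test takes polynomial time when $B$ is a finite ground Horn theory. In general it is undecidable, as is membership of the BottomSet. If a resource-bounded prover finds only some conflicts, and NEST is run with these, the proofs of parts 1 and 3 are unaffected. Part 2 then holds whenever all tuples of $C_1\times\dots\times C_k$ have been found.

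**Example 1 (Odd Numbers).** This task, due to Yamamoto [Yam97], is shown in [RBR03] to be beyond Kernel Set Subsumption. Writing numerals for successor terms, let

$$B=\{even(0),\;\;even(s(X))\leftarrow odd(X)\},\qquad e=odd(3).$$

Let $k=2$, and let $W$ consist of $p=odd(1)$, $q=\neg even(2)$, $odd(3)$ and $\neg even(0)$. The only pairs that are not conflicts are $(p,p)$ and $(q,q)$, so NEST begins with a conjunction. Apart from leaves equal to $W$, it has one conjunct for the container $(\{p,q\},\{p\})$ and one for $(\{p,q\},\{q\})$. Expanding these shows that they are subsumed exactly when the following clauses, respectively, are subsumed:

$$odd(3)\leftarrow even(0),even(2)\qquad\text{and}\qquad odd(1)\vee odd(3)\leftarrow even(0).$$

The clause $odd(s(X))\leftarrow even(X)$ subsumes both of them and $W$, so it is derived by $\Phi_2$.

**Example 2 (Independent Choices).** The task of Section 3 has a 2-complete Nested Kernel of linear size. Let $A$ be the clause of all $a$ atoms and $A'$ the clause of all $b$ atoms. Let $A_i$ and $A'_i$ result from deleting row $i$, that is, the atoms with first index $i$. Consider

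$$A\wedge A'\wedge\bigwedge_{i\in[m]}\Big(A_i\vee A'_i\vee\bigvee_{j\in[m]}\big((A_i\cup\{a_{ij}\})\wedge(A'_i\cup\{b_{ij}\})\big)\Big).$$

If a model of $T$ satisfies $A$ and $A'$, then its true $a$ and $b$ atoms all lie in one row $i$, and $a_{ij}$ and $b_{ij}$ are never both true. It therefore falsifies the conjunct for $i$. So the tree is a Nested Kernel.

For completeness, take $C_1,C_2$ as in Definition 2. An empty clause subsumes every leaf, so assume neither is empty. Every pair in $C_1\times C_2$ is a conflict, so, up to order, $C_1\subseteq A$ and $C_2\subseteq A'$. For each $i$, either one clause avoids row $i$, or both meet it in the same single column $j$. In each case a disjunct is subsumed. The tree has $2m^2+2m+2$ leaves, whereas a 2-complete flat family needs at least $2^{m/2}$ clauses.

## 5 Optimality of Nested Kernels

This section shows that quasi-polynomial size is unavoidable in general, and then obtains tight bounds for two restricted classes of task.

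### 5.1 General Clauses

Say that *conflicts are binary* in $W$ if every conflict contained in $W$ includes a conflict of at most two literals. The lower bound holds even in this case. Its proof adapts Razborov's use of matrix rank and small-set disjointness [Raz90].

**Proposition 5 (Lower Bound for Nested Kernels).** Let $k\ge2$, $\ell\ge4$ and $n\ge3(k-1)8^\ell$ be integers. There are a propositional definite theory $B$, an atom $e$ and a window of $n$ atoms with binary conflicts, such that every $k$-complete Nested Kernel has size at least $2^{(k-1)\ell^2/2}$.

*Proof.* Put $t=k-1$ and $m=2^\ell$. Let $U$ be the set of non-empty subsets of $[m]$ with at most $\ell$ elements. Since $\log\ell\le\ell/2$,

$$|U|\ge(m/\ell)^\ell\ge2^{\ell^2/2}.$$

First construct a matrix of full rank. For $x,y\in U$, let $I(x,y)$ be 1 if $x\cap y\ne\emptyset$, and 0 otherwise. By inclusion and exclusion,

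$$I(x,y)=\sum_{z\in U,\ z\subseteq x\cap y}(-1)^{|z|+1}.$$

Thus $I=P\Lambda P^{\mathsf T}$, where $P(x,z)$ indicates $z\subseteq x$ and $\Lambda$ is diagonal with entries $\pm1$. When $U$ is ordered by cardinality, $P$ is triangular with unit diagonal. So $I$ is non-singular over the reals. Its Kronecker power $Q(x,y)=\prod_{i\le t}I(x_i,y_i)$, indexed by $x,y\in U^t$, therefore has rank $|U|^t$.

Next construct the task. There are sets $s_1,\dots,s_N\subseteq[m]$, with $N=2m^3$, such that for any two disjoint members of $U$, in either order, some $s_q$ contains the first and is disjoint from the second. Indeed, a uniformly random set does this for a given pair with probability at least $2^{-2\ell}=m^{-2}$. So $N$ independent sets fail on some pair with probability at most $4^m\exp(-2m)<1$.

Take atoms $a_{ip}$ and $b_{iq}$ for $i\in[t]$, $p\in[m]$ and $q\in[N]$. There are at most $3tm^3\le n$ of them. Add fresh atoms to obtain a window $W$ of size $n$, take an atom $e\notin W$, and let

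$$B=\{\,e\leftarrow a_{ip},b_{iq}\mid i\in[t],\ q\in[N],\ p\in s_q\,\}.$$

A subset of $W$ is a conflict exactly when it includes a rule body, so conflicts are binary. For $x\in U^t$, let $H_x$ consist of the $k$ clauses

$$C_i=\{a_{ip}\mid p\in x_i\}\quad(i\le t),\qquad C_k=\{b_{iq}\mid i\le t,\ x_i\subseteq s_q\}.$$

A model of $H_x$ contains some $b_{iq}$ with $x_i\subseteq s_q$, and also some $a_{ip}$ with $p\in x_i$. It therefore satisfies a rule body. Hence $H_x$ has degree at most $k$ in $W$. For $y\in U^t$, the interpretation

$$M_y=\{a_{ip}\mid p\in y_i\}\cup\{b_{iq}\mid y_i\cap s_q=\emptyset\}$$

is a model of $T$. If $M_y$ falsifies a clause $C_i$ of $H_x$ with $i\le t$, then $x_i\cap y_i=\emptyset$, so $Q(x,y)=0$. If $M_y$ falsifies $C_k$, then by the choice of the sets $s_q$ no pair $x_i,y_i$ is disjoint, so $Q(x,y)=1$.

Finally, prove the following by induction on a clause tree $\Phi$. *If $X,Y\subseteq U^t$, every $H_x$ with $x\in X$ subsumes $\Phi$, and every $M_y$ with $y\in Y$ falsifies $\Phi$, then the submatrix $Q[X,Y]$ has rank at most the size of $\Phi$.*

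If $\Phi$ is a leaf and $x\in X$, one clause of $H_x$ is contained in $\Phi$, and so is false in every $M_y$ with $y\in Y$. Each row of $Q[X,Y]$ is therefore constant, and the rank is at most 1. If $\Phi$ is a disjunction, partition $X$ according to the first disjunct subsumed by $H_x$. If $\Phi$ is a conjunction, partition $Y$ according to the first conjunct falsified by $M_y$. In both cases the induction hypothesis applies to each block and its subtree, and the rank is at most the sum of the ranks of the blocks.

For a $k$-complete Nested Kernel, take $X=Y=U^t$. Its size is then at least $|U|^t\ge2^{t\ell^2/2}$. ∎

Choosing the largest admissible $\ell$ gives the bound $2^{\Omega(k\log^2(n/k))}$, provided $n/k$ exceeds an absolute constant. Together with Proposition 4, this shows that for every fixed $k\ge2$ the smallest $k$-complete Nested Kernel has worst-case size $n^{\Theta(\log n)}$.

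### 5.2 Binary Conflicts

For binary conflicts, the lower bound can be matched in $k$ as well. The proof uses the following theorem of Haxell [Hax01], as stated in [GH20, Theorem 2].

> Let the vertices of a finite graph be partitioned into non-empty classes $V_1,\dots,V_k$, with no edges inside a class. Suppose that no independent set meets every class. Then there are a non-empty $J\subseteq[k]$ and a set $A$ of at most $2(|J|-1)$ vertices such that every vertex of $\bigcup_{j\in J}V_j$ has a neighbour in $A$.

**Proposition 6 (Upper Bound for Binary Conflicts).** If $k\ge2$ and conflicts are binary in $W$, then some Nested Kernel of size at most $(4kn)^{12k\log n}$ is $k$-complete in $W$.

*Proof.* Keep the initial call and the leaf rule of NEST, and change the branching steps. Given a box $S$ with no empty side, form a graph whose vertices are the pairs $(i,L)$ with $L\in S_i$. Join $(i,L)$ to $(j,L')$ if $i\ne j$ and $\{L,L'\}$ is a conflict. Since conflicts are binary and $k\ge2$, a tuple of $\Pi S$ is a conflict exactly when two of its entries are joined. Give $(i,L)$ the weight $1/|S_i|$, and call a vertex *heavy* if its neighbours have total weight at least $1/4$. To *move* $(i,L)$ is to transfer $L$ from $S_i$ to $D_i$.

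*Case 1: some vertex is heavy.* Return a conjunction. It has one child for each heavy vertex $v$, obtained by moving all neighbours of $v$. It also has a *default* child, obtained by moving all heavy vertices. If $w_j$ is the fraction of $S_j$ moved in the child for $v$, the volume is multiplied by

$$\prod_j(1-w_j)\le\exp(-1/4)\le2^{-1/4}.$$

The default child also has strictly smaller volume.

*Case 2: no vertex is heavy.* Return a disjunction, with one child for each non-empty $J\subseteq[k]$ and each set $A$ of at most $2|J|$ vertices. For $j\in J$, this child has side

$$S'_j=\{L\in S_j\mid(j,L)\text{ has a neighbour in }A\}.$$

The other sides and $D$ are unchanged. Here $\sum_{j\in J}|S'_j|/|S_j|\le|A|/4\le|J|/2$. By the inequality of arithmetic and geometric means, the volume is multiplied by at most $2^{-|J|}$.

Claims (a) and (b) in the proof of Proposition 4 hold again, by induction on the volume. For (a) in Case 1, suppose the literal of some heavy vertex $v$ is true in $M$. The literals of its neighbours are then false, so the child for $v$ is false. If there is no such vertex, the default child is false. In Case 2, (a) holds because $D$ is unchanged.

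For (b), Case 1 preserves each set $S_i\cup D_i$. In Case 2, put $X_i=C_i\cap S_i$. If some $X_i$ is empty, use $J=\{i\}$ and $A=\emptyset$. Otherwise, since every tuple of $\Pi X$ is a conflict, Haxell's theorem applies to the subgraph induced by the classes $\{i\}\times X_i$, and supplies $J$ and $A$. Either way $X\le S'$, so that child is subsumed. The tree is therefore a $k$-complete Nested Kernel.

To count the leaves, encode each path from the root to a leaf as a word, with one block for each non-default step. A block begins with a counter, giving the number of default steps since the previous block or the root. It then lists either $v$, or the elements of $J$ and $A$. Each default step removes a vertex, so counters lie between 0 and $kn$. Treating counters, indices and vertices as distinct symbols gives an alphabet of at most $3kn$ symbols. The word determines the path, because all steps after the last block are default steps.

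A block has length 2 in Case 1, and at most $1+3|J|\le4|J|$ in Case 2. So a block of length $\lambda$ multiplies the volume by at most $2^{-\lambda/8}$. The volume starts at $n^k$ and is at least 1 just before the last block. The word therefore has length at most $8k\log n+4k\le12k\log n$. There are at most $(3kn+1)^{12k\log n}\le(4kn)^{12k\log n}$ such words. ∎

Consequently, for fixed $\varepsilon>0$ and $2\le k\le n^{1-\varepsilon}$, the optimal worst-case size under binary conflicts is $2^{\Theta(k\log^2n)}$.

### 5.3 Horn Clauses

For comparison, Proposition 7 treats the setting of [RBR03], where background and hypothesis are both Horn. Its upper bound uses the layering idea of Connected Theories [KBR09], with a BottomSet as the last layer.

**Proposition 7 (Horn Hypotheses).** If $B$ is Horn, then some Nested Kernel of size at most $4n^{k-1}$ derives all Horn hypotheses of degree at most $k$ in $W$. For $k\le n$, there are Horn tasks on which any such Nested Kernel has size at least $\binom nk/(n+3)$.

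*Proof.* For a set $\Delta$ of ground atoms, let $F_\Delta=\{L\in W\mid T\cup\Delta\models\neg L\}$, and let $N_\Delta$ be the set of negative literals in $F_\Delta$. With $\alpha$ ranging over the atoms in $W$, define

$$\Psi_1(\Delta)=F_\Delta,\qquad\Psi_{j+1}(\Delta)=F_\Delta\vee\bigvee_\alpha\big((\{\alpha\}\cup N_\Delta)\wedge\Psi_j(\Delta\cup\{\alpha\})\big).$$

The sizes satisfy $\sigma_1=1$ and $\sigma_{j+1}\le1+n+n\sigma_j$, so $\sigma_j\le4n^{j-1}-3$. A model of $T\cup\Delta$ falsifies $F_\Delta$. For each $\alpha$, it either falsifies $\{\alpha\}\cup N_\Delta$ or satisfies $\Delta\cup\{\alpha\}$. By induction it falsifies $\Psi_j(\Delta)$, and so $\Psi_k(\emptyset)$ is a Nested Kernel.

Now suppose that $T\cup\Delta$ is satisfiable but becomes unsatisfiable on adding a set $G$ of at most $j$ Horn clauses over $W$. Then $G\sqsupseteq\Psi_j(\Delta)$, by the following induction on $j$. The least Herbrand model of $T\cup\Delta$ falsifies some $C\in G$, so the negative literals of $C$ lie in $N_\Delta$. If $C\subseteq F_\Delta$, the claim holds. Otherwise $C$ has a head $\alpha$ such that $T\cup\Delta\cup\{\alpha\}$ is satisfiable, and $C\subseteq\{\alpha\}\cup N_\Delta$. Since $\alpha\models C$, this theory is inconsistent with $G\setminus\{C\}$. Thus $j\ge2$, and $G\setminus\{C\}$ subsumes $\Psi_{j-1}(\Delta\cup\{\alpha\})$ by induction. Taking $\Delta=\emptyset$ and $j=k$ proves the upper bound.

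For the lower bound, let $W$ consist of $n$ propositions other than $e$. For each family $\mathcal E$ of $k$-element subsets of $W$, take $B=\{e\leftarrow\Delta\mid\Delta\in\mathcal E\}$. By soundness and completeness, a set of $k$ facts from $W$ subsumes the required tree exactly when it belongs to $\mathcal E$. Suppose that size $\sigma$ always suffices. Intersect the leaves with $W$, make each tree binary, and duplicate leaves until there are exactly $\sigma$. The resulting tree still determines $\mathcal E$. There are at most $4^\sigma$ shapes, $2^\sigma$ choices of connectives and $2^{n\sigma}$ choices of leaves. Hence $(n+3)\sigma\ge\binom nk$. ∎

Each selection of $\Psi_k(\emptyset)$ has at most $k$ clauses and is determined by the position of its last leaf. So a flat family of size at most $4kn^{k-1}$ also suffices in this setting.

## 6 Related Work

Kernel Set Subsumption [RBR03] was extended to general clauses and given a proof-theoretic characterisation in [RBR04]. A mode-directed procedure for general clauses appears in [RI07]. Connected Theories [KBR09] let the body of one ground clause depend on the heads of others. Kimber [Kim12] proved them complete for definite programs under entailment, and Toth [Tot14] observed that subsumption suffices. Lu and King [LK07] study a disjunctive extension of the BottomSet, characterised by minimal models.

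The closest results are those of Yamamoto and Fronhöfer [YF00] and of Yamamoto, Inoue and Iwanuma [YII12], who obtain complete subsumption methods for full clausal logic. Completeness itself is therefore not claimed as new. The advance lies in Proposition 4, which attains it at each fixed degree with one deterministically constructed object of quasi-polynomial size. By Proposition 1, no choice of bottom theories can achieve this size in general.

The lower bounds concern methods in which subsumption alone guarantees coverage. They do not apply to generalisation by full entailment, as in CF-Induction [Ino04] or the Kernel Generalisation of [RBR03]. Nor do they apply to the enlarged BottomSet of [Mug98], whose generalisations need a separate coverage test.

The techniques come from communication complexity and combinatorics. Following Karchmer and Wigderson [KW90], a Nested Kernel can be read as a protocol in which one party holds a hypothesis, the other holds a model of $T$, and they seek a falsified clause. For $k=2$, the halving argument behind NEST is in substance that of Aho, Ullman and Yannakakis [AUY83, Yan91]. The corresponding game on boxes over a two-element set is the hazard-free game of [IKS23]. Enclosing a set by naming a few of its elements is the container idea of Kleitman and Winston [KW82].

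Proposition 1 is a pointer-following argument of the kind used to separate rounds of communication [PS84]. Proposition 5 rests on the rank method [MS82, Raz90], and its matrix and separating sets are standard. The step specific to this paper is the encoding of $k-1$ copies of that problem as a hypothesis of $k$ clauses.

## 7 Conclusion

Nested Kernel Subsumption extends Kernel Set Subsumption to a sound and complete semantics for full clausal logic. For hypotheses of fixed degree $k\ge2$ in a window of $n$ literals, the smallest complete Nested Kernel has worst-case size $n^{\Theta(\log n)}$, while flat families can require size $2^{\Omega(\sqrt n)}$. The saving comes from alternating abductive choices with deductive case splits.

Two matters are left open. For unrestricted conflicts and $2\le k\le n^{1-\varepsilon}$, the logarithm of the optimal size lies between $\Omega(k\log^2n)$ and $O(k^2\log^2n)$, and this gap has been closed only for binary conflicts. Also, the bounds describe the structure that delimits the hypothesis space, and not the cost of finding the most compressive hypothesis within it. NEST has not been implemented, and its use with mode-declarations and a compression-guided search remains to be evaluated.
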